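\documentclass[twoside,11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{microtype}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sch}{\mathbb{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Symp}{Sp}
\DeclareMathOperator{\ini}{in}

\begin{document}

\title[Invariants of the reduced general Markov model]
{The phylogenetic ideal of the dimensionally reduced general Markov model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sumner's sub-flattenings reduce the general Markov model on a phylogenetic tree to a space of dimension quadratic in the number of taxa.
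We find all phylogenetic invariants of the reduced model, for every binary tree and every number of states.
With $k$ states and $L$ taxa, their ideal is minimally generated by $\binom{L(k-1)}{2k}$ explicit Pfaffians.
These include the known rank conditions, and are strictly stronger when $k\geq 3$.
The ideal is unchanged if the multispecies coalescent is added to the model.
We also show that the reduced models of all binary trees are flat degenerations of a single variety of Lagrangian configurations.
This gives their degree in closed form, and counts their Markov invariants for any number of taxa.
\end{abstract}
\maketitle

\section{Introduction}

Molecular phylogenetics aims to recover the tree of descent of a set of species from an alignment of their sequences.
Most current methods treat the sites of the alignment as samples from a Markov process on the tree.
The least restrictive of the standard choices is the general Markov model, in which each edge has its own arbitrary $k\times k$ transition matrix ($k=4$ for DNA, $k=20$ for proteins).
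An introduction is given in \cite{semple}.

A \emph{phylogenetic invariant} is a polynomial that vanishes on every site pattern distribution of a given tree \cite{cavender,lake}, and the basic algebraic problem of the subject is to find them all.
For the general Markov model on a binary tree, Allman and Rhodes \cite{ar08} did so for $k=2$.
Draisma and Kuttler \cite{dk} reduced the problem to trees with three leaves, which together with \cite{lw} settles $k=3$.
For $k=4$ the three-leaf case is the ``salmon problem''.
Equations that define this variety as a set are known \cite{fg}, but to our knowledge generators of the ideal are not known for any $k\geq 4$.

Sumner \cite{sumner} proposed working in a much smaller space.
He found quadratically many linear combinations of the site pattern probabilities that transform among themselves under evolution at the leaves.
He arranged them into ``sub-flattenings'', whose ranks detect the edges of the tree.
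Part of his motivation was that ``Markov invariants'' \cite{scjj} had proved too hard to handle beyond four taxa.
It is natural to ask what constraints the tree places on the reduced data besides these ranks, and whether the reduction makes the two problems of invariants tractable.

Here we answer both questions.
We attach a skew-symmetric matrix to each internal \emph{vertex} of the tree, and prove that Pfaffians of these matrices generate the whole ideal of the reduced model, for any number of states and taxa.
The reason is a symplectic structure that is not apparent in the definition of the model: the three branches at a vertex behave as three Lagrangian subspaces of $\CC^{2(k-1)}$.
The same structure shows that the Hilbert series of the reduced model does not depend on the tree, and expresses the number of its Markov invariants as a tensor product multiplicity for the symplectic group.

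In \S\ref{sec:background} we recall the sub-flattenings and review related work.
In \S\ref{sec:skew} we introduce the skew flattenings and state the results.
In \S\ref{sec:discuss} we consider statistical uses and open problems.
The two main theorems are proved in the appendix.

\section{Background}
\label{sec:background}

Let $\cT$ be an unrooted binary tree whose leaves are the taxa $1,\ldots,L$, with $L\geq 3$, and let there be $k\geq 2$ states.
Throughout we write
\[
d=k-1,\qquad n=Ld .
\]
Place a root at an internal vertex, or at a new vertex subdividing an edge.
The general Markov model is specified by a distribution $\pi$ at the root and a Markov matrix $M_e$, with unit column sums, on each edge.

Following \cite{sumner}, fix a real invertible $k\times k$ matrix $S$ whose last row consists of ones, so that
\[
SM_eS^{-1}=\begin{pmatrix}T_e&\tau_e\\0&1\end{pmatrix},
\]
with $T_e$ of size $d\times d$.
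For a vertex $u$, let $\xi_u\in\mathbb{R}^d$ consist of the first $d$ entries of the column of $S$ indexed by the random state at $u$.
If $e$ leads from a parent $v$ to a child $u$, then
\begin{equation}
\label{eq:affine}
\mathbb{E}(\xi_u\mid \xi_v)=T_e\xi_v+\tau_e .
\end{equation}
For taxa $a\neq b$, put $\mu_a=\mathbb{E}(\xi_a)$ and $\Sigma_{ab}=\Cov(\xi_a,\xi_b)=\Sigma_{ba}^\top$.
For disjoint sets of taxa $A,B$, we stack these into $\mu_A$, $\mu_B$ and $\Sigma_{AB}$.
The sub-flattening of a split $A|B$ is then
\[
\widehat{\text{Flat}}'_{A|B}=
\begin{pmatrix}\Sigma_{AB}+\mu_A\mu_B^\top&\mu_A\\ \mu_B^\top&1\end{pmatrix}.
\]
Sumner's theorem states that its generic rank is $r(k-1)+1$, where $r$ is the parsimony score of the split.
(See \cite{sfb} for the full flattenings, and \cite{shcs} for a simulation study.)
In particular, its $(k+1)\times(k+1)$ minors vanish when $A|B$ is an edge of $\cT$.
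By row and column operations, these generate the same ideal as the $k\times k$ minors of $\Sigma_{AB}$, which we call the \emph{edge minors}.

We always normalise the total probability to $1$.
The polynomials in the entries of the sub-flattenings then form the ring $\CC[\mu,\Sigma]$.
The \emph{reduced ideal} $\cI_\cT\subseteq\CC[\mu,\Sigma]$ consists of those that vanish for all choices of the parameters on $\cT$.

We will also consider the \emph{coalescent model}, in which the rooted tree $\cT$ is a species tree and one lineage is sampled from each taxon.
Each site evolves on a gene tree drawn from the multispecies coalescent.
Every population has its own size and its own arbitrary rate matrix, which applies to all lineages within it, and the process above the root is stationary.
No clock or reversibility is assumed.
We will use the exchangeability of lineages within a population, as is done in \cite{ck,alr}.

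For $k=2$, the edge minors are the classical tetrads.
They generate the ideal of the scalar Gaussian latent tree model, which is the initial ideal of the Pl\"ucker ideal of $\mathrm{Gr}(2,L)$ with respect to the tree metric \cite{speyer,sullivant}.
Sullivant \cite[Conjecture 7.10]{sullivant} conjectured that the corresponding initial ideals of the higher Pfaffian ideals define the secant varieties of this model.
Long \cite{long} disproved the conjecture.
He also proved that these initial ideals are prime, and found Gr\"obner bases for them using \cite{jw}.
His paper is the closest to ours algebraically, and we describe the overlap after Theorem~\ref{thm:general}.

\section{Skew flattenings}
\label{sec:skew}

We first remove the stochastic conditions from the problem.
For the induction in the appendix, we need to let the dimension vary from vertex to vertex.

\begin{mydef}
\label{def:path}
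A \emph{dimensioned tree} is a tree with at least one internal vertex and all degrees at most three, together with a positive integer $d_u$ for each vertex $u$.
For adjacent $u,v$, choose complex $d_u\times d_v$ matrices $W_{uv}$ with $W_{vu}=W_{uv}^\top$.
For leaves $a\neq b$ joined by the path $a,u_1,\ldots,u_r,b$, put
\begin{equation}
\label{eq:path}
\Sigma_{ab}=W_{au_1}W_{u_1u_2}\cdots W_{u_rb}.
\end{equation}
The \emph{path variety} is the Zariski closure of the set of all such $(\Sigma_{ab})_{a\neq b}$.
We write $Y_\cT$ for the path variety of $\cT$ with every $d_u$ equal to $d$.
\end{mydef}

\begin{lem}
\label{lem:model}
For both the general Markov model and the coalescent model on $\cT$, the Zariski closure of the set of attainable $(\mu,\Sigma)$ is $\CC^n\times Y_\cT$.
\end{lem}

\begin{proof}
Let $v$ be the most recent common ancestor of $a$ and $b$ in $\cT$, and let $T_{av}$ be the product of the $T_e$ along the path from $v$ down to $a$.
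In both models,
\begin{equation}
\label{eq:trek}
\Sigma_{ab}=T_{av}K_vT_{bv}^\top,
\end{equation}
where $K_v$ is symmetric and depends only on $v$.
For the general Markov model this follows from (\ref{eq:affine}), with $K_v=\Cov(\xi_v,\xi_v)$.
Under the coalescent, the lineages of $a$ and $b$ lie in different populations below $v$.
There they evolve independently, with transition matrices that do not depend on the gene tree.
So (\ref{eq:trek}) holds with $K_v$ the cross-covariance of their two states at $v$.
The joint law of these states is that of any two lineages sampled at $v$, so it depends only on $v$ and is exchangeable.

Every point of the form (\ref{eq:trek}) lies in $Y_\cT$.
Indeed, by continuity we may assume that each $K_v$ is invertible, and write $K_v=R_vR_v^\top$ over $\CC$.
Put $R_a=I$ at the leaves, and $W_{uv}=R_u^{-1}T_eR_v$ for the edge $e$ from $v$ to its child $u$.
Then (\ref{eq:path}) agrees with (\ref{eq:trek}).
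A root of degree two is suppressed by multiplying its two matrices.

Conversely, take $\pi$ uniform and $M_e=\exp(Q_e)$, where $Q_e$ is small, has positive off-diagonal entries, and has zero row and column sums.
All the $K_v$ then equal one fixed invertible matrix, and each $T_e$ ranges over a non-empty open set of real matrices.
The resulting $\Sigma$ are therefore Zariski dense in $Y_\cT$.
Now perturb the vectors $\tau_e$ on the pendant edges.
Each $M_e$ remains the exponential of a rate matrix, $\Sigma$ does not change, and $\mu$ sweeps out an open set.
This proves density for the general Markov model.
The distributions just used are limits of coalescent distributions as the population sizes tend to zero, so density holds for that model too.
\end{proof}

\begin{mydef}
Let $\chi:\{1,\ldots,L\}\to\CC$ be a character.
Its \emph{skew flattening} $\Omega_\chi$ is the skew-symmetric $n\times n$ matrix with zero diagonal blocks and off-diagonal blocks
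\[
\bigl(\chi(a)-\chi(b)\bigr)\Sigma_{ab}.
\]
\end{mydef}

\begin{thm}
\label{thm:rank}
Let $\nu$ be the largest number of vertex-disjoint paths in $\cT$, each joining two taxa on which $\chi$ differs.
Then $\rank\Omega_\chi\leq 2\nu(k-1)$ on $Y_\cT$, with equality on a dense open subset.
\end{thm}

\begin{proof}
Call such paths \emph{proper}, and root $\cT$ at an internal vertex.
Choose a proper path whose top vertex is as far from the root as possible.
Every proper path that meets it passes through that vertex.
Discard these paths and repeat.
The chosen paths are disjoint, so their top vertices form a set $U$ of at most $\nu$ internal vertices, and $U$ meets every proper path.

By Zariski density, it is enough to prove the bound when the $W_{uv}$ are real and small.
In that case (\ref{eq:path}) gives the covariances of a non-degenerate Gaussian Markov process $(\eta_u)$ on $\cT$.
Namely, take a standard normal vector at the root, and let a child $u$ of $v$ receive $W_{uv}\eta_v$ plus independent noise of covariance $I-W_{uv}W_{uv}^\top$.
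Let $\Gamma$ be the covariance matrix of the conditional mean of $(\eta_1,\ldots,\eta_L)$ given $(\eta_u)_{u\in U}$, so that $\rank\Gamma\leq\nu d$.
If $\chi(a)\neq\chi(b)$, then $\eta_a$ and $\eta_b$ are conditionally independent, and hence $\Sigma_{ab}=\Gamma_{ab}$.
Thus $\Omega_\chi=D\Gamma-\Gamma D$, where $D$ is block diagonal with blocks $\chi(a)I$.
This has rank at most $2\nu d$.

To attain the bound, take $W_{uv}=I$ along $\nu$ disjoint proper paths, and $W_{uv}=0$ elsewhere.
Then $\Sigma_{ab}=I$ if $a,b$ are the ends of one of these paths, and $\Sigma_{ab}=0$ otherwise, so the rank is $2\nu d$.
The result follows because $Y_\cT$ is irreducible.
\end{proof}

If $\chi$ takes two values, on $A$ and $B$, then $\rank\Omega_\chi=2\rank\Sigma_{AB}$.
Edge-disjoint paths between leaves of a binary tree are vertex-disjoint, so $\nu$ is then the parsimony score, by Menger's theorem.
We recover Sumner's rank formula.

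New invariants come from characters with three values.
Let $A,B,C$ be the sets of taxa in the three branches at an internal vertex $v$.
A character taking a different constant value on each branch has $\nu=1$.
After rescaling block rows and columns, its skew flattening is
\begin{equation}
\label{eq:omega}
\Omega_v=
\begin{pmatrix}
0&\Sigma_{AB}&-\Sigma_{AC}\\
-\Sigma_{BA}&0&\Sigma_{BC}\\
\Sigma_{CA}&-\Sigma_{CB}&0
\end{pmatrix}.
\end{equation}
So $\Omega_v$ has rank at most $2k-2$, and the Pfaffians of its principal $2k\times 2k$ submatrices are phylogenetic invariants.

\begin{mydef}
Let $\alpha$ be a set of $2k$ of the $n$ row indices.
An internal vertex $v$ is a \emph{centre} of $\alpha$ if no branch at $v$ contains more than $k$ elements of $\alpha$.
For a centre $v$, let $f_\alpha=\Pf_\alpha(\Omega_v)$ be the Pfaffian of the principal submatrix on $\alpha$.
\end{mydef}

Lemma~\ref{lem:initial} shows that a centre exists, and that its choice affects only the sign of $f_\alpha$.
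If some edge divides $\alpha$ into equal halves, then $f_\alpha$ is an edge minor up to sign.

Let $\cL$ be the variety of skew-symmetric $n\times n$ matrices of rank at most $2d$ whose $L$ diagonal $d\times d$ blocks vanish.
Its points record the symplectic products among $L$ lists of $d$ vectors in $\CC^{2d}$, each list lying in a Lagrangian subspace.
It depends only on $k$ and $L$.
We can now state the main result.

\begin{thm}
\label{thm:main}
Let $\cT$ be a binary tree with $L\geq3$ leaves, and let $k\geq2$.
\begin{enumerate}[(i)]
\item The reduced ideal $\cI_\cT$ is minimally generated by the $\binom{L(k-1)}{2k}$ Pfaffians $f_\alpha$.
They have degree $k$ in $\Sigma$ and form a Gr\"obner basis.
The coalescent model has the same reduced ideal.
\item The variety $Y_\cT$ is a flat degeneration of $\cL$, so its Hilbert series does not depend on $\cT$.
Its codimension and degree are
\[
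\binom{(L-2)(k-1)}{2}
\qquad\text{and}\qquad
\prod_{1\leq i\leq j<(L-2)(k-1)}\frac{i+j+2(k-1)}{i+j}.
\]
\item The variety $Y_\cT$ is normal and Gorenstein, with rational singularities.
\end{enumerate}
\end{thm}

We deduce this from a theorem on all dimensioned trees.
At a vertex of degree two, $\Omega_v$ is defined by (\ref{eq:omega}) with $C$ empty.

\begin{thm}
\label{thm:general}
The ideal of the path variety of a dimensioned tree is generated by the Pfaffians of the principal submatrices of size $2d_v+2$ of the matrices $\Omega_v$, where $v$ runs over the internal vertices.
The path variety is normal, with rational singularities.
\end{thm}

Both theorems are proved in Appendix~\ref{append}.

By the construction in the proof of Theorem~\ref{thm:rank}, Theorem~\ref{thm:general} also gives all polynomial relations among the cross-covariances of a Gaussian binary latent tree model with vector-valued nodes of any dimensions.
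When the leaves have dimension $1$ and the internal vertices have dimension $d$, the generators are those of Long's initial ideals \cite[Corollary 2.3]{long}.
So those ideals define path varieties.
The secant varieties of Sullivant's conjecture are the subvarieties obtained by making the matrices on the internal edges diagonal.
In this special case the primality of the ideal is Long's theorem, and the Gr\"obner basis step in our proof of Theorem~\ref{thm:main} follows his.
Our proof of primality is different.
As far as we know, the identification of these ideals with Markov models, the extension to unequal dimensions, and the rationality of the singularities are new.

Independence of the Hilbert series from the tree was discovered by Buczy\'nska and Wi\'sniewski \cite{bw} for the two-state symmetric model.
Without dimensional reduction, it already fails for the Kimura three-parameter model \cite{kubjas}.

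For DNA on three taxa, Theorem~\ref{thm:main} gives $9$ quartics, defining a variety of codimension $3$ and degree $30$.
They say that $\Sigma_{12}\operatorname{adj}(\Sigma_{32})\Sigma_{31}$ and its two analogues are symmetric; symmetry relations of this kind appear in \cite{ar03}.
On four taxa there are $495$ quartics, of which $225$ are edge minors, and the variety has codimension $15$ and degree $81796$.
The next result measures what the edge minors leave out.

\begin{cor}
\label{cor:gap}
The edge minors generate a prime ideal, and $Y_\cT$ has codimension $(L-2)\binom{k-1}{2}$ in its variety.
In particular, the rank conditions on the sub-flattenings generate $\cI_\cT$ if and only if $k=2$.
Moreover, $Y_\cT$ is smooth wherever $\Sigma_{21},\ldots,\Sigma_{L1}$ are invertible.
\end{cor}

\begin{proof}
Subdivide every edge of $\cT$ by a vertex of dimension $d$, and give the vertices of degree three dimension $n$.
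The non-zero generators in Theorem~\ref{thm:general} are then the edge minors, so these generate a prime ideal.

Both varieties are irreducible, so we may compare them on the open set where all $\Sigma_{a1}$ are invertible.
For distinct $a,b\neq1$, put $K_{ab}=\Sigma_{a1}^{-1}\Sigma_{ab}\Sigma_{1b}^{-1}$.
The minors of an edge $A|B$ with $1\in B$ vanish exactly when $K_{ab}$ is independent of $a\in A$, for each $b\in B\setminus\{1\}$.
At each internal vertex $v$, label the branches $A,B,C$ so that $1\in C$.
All edge minors then vanish exactly when, for each $v$, the $K_{ab}$ with $a\in A$ and $b\in B$ have a common value $K(v)$.
In that case, row and column operations reduce $\Omega_v$ to
\[
\begin{pmatrix}0&K(v)&-I\\-K(v)^\top&0&I\\I&-I&0\end{pmatrix}
\]
bordered by zeros, which has rank $2d+\rank\bigl(K(v)-K(v)^\top\bigr)$.
So the $\Sigma_{a1}$ and the $L-2$ matrices $K(v)$ are free coordinates on this part of the larger variety, and $Y_\cT$ is the locus where every $K(v)$ is symmetric.
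\end{proof}

Further evolution at the leaves acts by $\mu_a\mapsto T_a\mu_a+\tau_a$ and $\Sigma_{ab}\mapsto T_a\Sigma_{ab}T_b^\top$.
A \emph{Markov invariant} of weight $(w_1,\ldots,w_L)$ is a polynomial that this action multiplies by $\prod_a\det(T_a)^{w_a}$ \cite{scjj}.
For a partition $\lambda$, let $\Sch_\lambda$ be the Schur functor, and let $V_\lambda$ be the irreducible representation of $\Symp(2d)$ with highest weight $\lambda$.

\begin{cor}
\label{cor:markov}
As a representation of $\GL(d)^L$,
\[
\CC[Y_\cT]\cong\bigoplus_{\lambda_1,\ldots,\lambda_L}
\left(V_{\lambda_1}\otimes\cdots\otimes V_{\lambda_L}\right)^{\Symp(2d)}
\otimes\Sch_{\lambda_1}(\CC^d)\otimes\cdots\otimes\Sch_{\lambda_L}(\CC^d),
\]
where each $\lambda_a$ has at most $d$ rows.
On the model of any binary tree, the Markov invariants of weight $(w_1,\ldots,w_L)$ in $\CC[\mu,\Sigma]$ span a space of dimension
\[
\dim\left(V_{(w_1^d)}\otimes\cdots\otimes V_{(w_L^d)}\right)^{\Symp(2d)},
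\]
where $(w^d)$ is the partition with $d$ rows of length $w$.
\end{cor}

\begin{proof}
The decomposition holds for $\CC[\cL]$ by Lemma~\ref{lem:config} and fact (F2) of the appendix.
The proof of Theorem~\ref{thm:main} shows that $\CC[Y_\cT]$ and $\CC[\cL]$ have the same $\mathbb{Z}^n$-graded Hilbert function, that is, the same character.
Invariance under the translations $\tau_a$ forces a Markov invariant to be independent of $\mu$.
By complete reducibility, the Markov invariants of the given weight restrict onto the corresponding isotypic component of $\CC[Y_\cT]$.
Finally, $\Sch_\lambda(\CC^d)\cong\det^w$ exactly when $\lambda=(w^d)$.
\end{proof}

\section{Discussion}
\label{sec:discuss}

Two practical matters raised in \cite{sumner} are the choice of $S$, and how to judge whether observed data are close enough to the model.
Our results give an asymptotic answer for a fixed tree.
Suppose that $N$ independent sites come from either model on $\cT$, that every site pattern has positive probability, and that the $\Sigma_{a1}$ are invertible.
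The empirical covariances $\widehat\Sigma$ are asymptotically normal.
Their limiting covariance $\Psi$ is non-singular, because the entries of the $(\xi_a-\mu_a)(\xi_b-\mu_b)^\top$ with $a<b$ are linearly independent modulo constants.
Let $\widehat\Psi$ be its plug-in estimate, and regard $\Sigma$ as a vector.
By Corollary~\ref{cor:gap} the true $\Sigma$ is a smooth point of $Y_\cT$, so minimum chi-square theory \cite{ferguson} shows that
\[
N\min_{\Sigma\in Y_\cT(\mathbb{R})}(\widehat\Sigma-\Sigma)^\top\widehat\Psi^{-1}(\widehat\Sigma-\Sigma)
\]
has a limiting $\chi^2$ law with $\binom{(L-2)(k-1)}{2}$ degrees of freedom.
A change of $S$ is an invertible affine change of each $\xi_a$, and leaves this statistic unchanged.
We have not studied its behaviour at finite sequence lengths.

The new invariants can detect reticulation with only three taxa, where there are no edge minors at all.
Suppose that each site of taxon $3$ descends from taxon $1$ with probability $\gamma\in(0,1)$, and otherwise from taxon $2$, along edges with blocks $T_1$ and $T_2$.
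Then $(\Sigma_{31},\Sigma_{32})$ equals $(\gamma T_1,(1-\gamma)T_2)$ times the covariance matrix of the pair $(\xi_1,\xi_2)$.
As the parameters vary, $\Sigma$ fills an open set, so for $k\geq3$ the Pfaffians are generically non-zero.
By Theorem~\ref{thm:main}, neither incomplete lineage sorting nor changes in the substitution process between populations can produce this signal.

Our results concern the equations of the reduced model.
They do not describe its inequalities, and they do not solve the salmon problem.
The restriction to binary trees is also essential.
On a star with five leaves and $k=3$, one coordinate from each taxon gives the two-factor analysis model, whose ideal is generated by the pentad, of degree five \cite{dss}.
For networks, the natural next case is a single cycle, which has been studied for the two-state symmetric model in \cite{cummings}.
We do not know its reduced ideal for general $k$.

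\appendix
\numberwithin{equation}{section}
\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:general}}
\label{append}

We first solve trees with one internal vertex by writing their path varieties as quotients by the symplectic group.
We then glue along edges to obtain Theorem~\ref{thm:general}, and compare leading terms to obtain Theorem~\ref{thm:main}.

For $\delta\geq1$, let $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ be the standard symplectic form on $\CC^{2\delta}$.
Let $F$ be an $m\times2\delta$ matrix of variables, on which $\Symp(2\delta)$ acts from the right, and let $\cN_m$ be the set where $FJF^\top=0$.
Thus $\cN_m$ consists of the matrices whose rows lie in a common Lagrangian subspace.
We use the following published facts.
Having rational singularities includes being normal.

\begin{enumerate}
\item[(F1)] The $\Symp(2\delta)$-invariants of $\CC[F]$ are generated by the entries of the skew-symmetric matrix $FJF^\top$, and the relations among these entries are generated by the Pfaffians of size $2\delta+2$.
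The invariants of a pair of matrices $(Z,H)$ under $(Zh^{-1},hH)$, with $h$ invertible, are generated by the entries of $ZH$.
These are the fundamental theorems of classical invariant theory \cite{procesi}.

\item[(F2)] As a representation of $\GL(m)\times\Symp(2\delta)$, the quotient of $\CC[F]$ by the entries of $FJF^\top$ is $\bigoplus_\lambda\Sch_\lambda(\CC^m)\otimes V_\lambda$, summed over partitions with at most $\min(m,\delta)$ rows.
Its highest weight vectors are the monomials in the first $\min(m,\delta)$ leading principal minors of $F$ \cite[\S3.8]{howe}, so they span a polynomial ring.
Being a domain, and having rational singularities, both pass from the algebra of highest weight vectors to the whole algebra \cite{popov}, \cite[Appendix D]{timashev}.
So this quotient is the coordinate ring $\CC[\cN_m]$, and it is a domain with rational singularities.

\item[(F3)] Rational singularities are preserved by products, and by taking invariants under a reductive group \cite{boutot}.

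\item[(F4)] Let $n\geq 2k$.
There is a term order on the entries $x_{ij}$, $i<j$, of a generic skew-symmetric $n\times n$ matrix for which the Pfaffians of size $2k$ form a Gr\"obner basis.
The leading monomial of the Pfaffian on $i_1<\cdots<i_{2k}$ is the \emph{crossing monomial} $x_{i_1i_{k+1}}\cdots x_{i_ki_{2k}}$.
These monomials generate the Stanley--Reisner ideal of the join of a sphere and a simplex.
With $d=k-1$, it has codimension $\binom{n-2d}{2}$ and degree $\prod_{1\leq i\leq j<n-2d}\frac{i+j+2d}{i+j}$ \cite[Theorem 2.1, Proposition 2.2 and Lemma 4.1]{jw}.
\end{enumerate}

\begin{lem}
\label{lem:config}
Let $X$ be a skew-symmetric matrix with zero diagonal blocks of sizes $m_1,\ldots,m_r$, and with independent variables above these blocks.
The quotient of $\CC[X]$ by the Pfaffians of size $2\delta+2$ is isomorphic to
\[
\bigl(\CC[\cN_{m_1}]\otimes\cdots\otimes\CC[\cN_{m_r}]\bigr)^{\Symp(2\delta)}
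\]
by the map sending the block $X_{ab}$ to $F_aJF_b^\top$.
In particular, it is a domain with rational singularities.
\end{lem}

\begin{proof}
Stack $F_1,\ldots,F_r$ into one matrix $F$, and write $G=\Symp(2\delta)$.
Let $\mathfrak a\subseteq\CC[F]^G$ be the ideal generated by the entries of the diagonal blocks $F_aJF_a^\top$.
By (F1), the quotient in the statement is $\CC[F]^G/\mathfrak a$.
Since $G$ is reductive, this equals $(\CC[F]/\mathfrak a\CC[F])^G$.
Now apply (F2) and (F3).
\end{proof}

\begin{lem}
\label{lem:tripod}
Theorem~\ref{thm:general} holds for trees with one internal vertex.
\end{lem}

\begin{proof}
Let the internal vertex $v$ have dimension $\delta$, and suppose first that there are three leaves, of dimensions $m_1,m_2,m_3$.
The path variety is the closure of the set of points $\Sigma_{ab}=W_aW_b^\top$, where $W_a$ is an $m_a\times\delta$ matrix.

Apply Lemma~\ref{lem:config} with $X=\Omega_v$.
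The Pfaffians generate a prime ideal.
Its variety has rational singularities, and is the closure of the image of $\cN_{m_1}\times\cN_{m_2}\times\cN_{m_3}$ under $\Omega_v=FJF^\top$.
We must show that this is the path variety.
The choice
\begin{equation}
\label{eq:normal}
F_1=(W_1,\,0),\qquad F_2=(0,\,W_2),\qquad F_3=(-W_3,\,-W_3)
\end{equation}
satisfies $F_aJF_a^\top=0$ and gives
\[
F_1JF_2^\top=W_1W_2^\top,\qquad F_1JF_3^\top=-W_1W_3^\top,\qquad F_2JF_3^\top=W_2W_3^\top,
\]
in agreement with (\ref{eq:omega}).
So it suffices to show that a dense set of triples $(F_1,F_2,F_3)$ can be brought to the form (\ref{eq:normal}) by $\Symp(2\delta)$.

Consider triples of Lagrangian subspaces together with matrices $F_a$ whose rows lie in them.
These form a vector bundle over the product of three Lagrangian Grassmannians, which is irreducible, and the bundle maps onto $\cN_{m_1}\times\cN_{m_2}\times\cN_{m_3}$.
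We may therefore assume that the three subspaces are pairwise transverse.
A symplectic transformation takes the first two to $\{(x,0)\}$ and $\{(0,x)\}$.
The third is then $\{(x,xK)\}$, with $K$ symmetric and invertible.
The stabiliser $\GL(\delta)$ of the first two acts on $K$ by congruence, so over $\CC$ we can arrange that $K=I$.
This gives (\ref{eq:normal}).

For two leaves, omit $F_3$ throughout.
\end{proof}

The next lemma is a version of \cite[Theorem 4.1]{dk} with additional variables on each side.
We include a short proof.

\begin{lem}
\label{lem:glue}
Let $y$ and $z$ be disjoint sets of variables, and let $Z$ be an $m\times m'$ matrix of further variables.
Let $Y_1$ be a variety with coordinates $(y,Z)$ that is stable under $Z\mapsto Zh$ for all square matrices $h$.
Let $Y_2$ be a variety with coordinates $(z,Z)$ that is stable under $Z\mapsto gZ$ for all square matrices $g$.
Let $Y$ be the closure of
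\[
\bigl\{(y,z,Z_1HZ_2):(y,Z_1)\in Y_1,\ (z,Z_2)\in Y_2,\ H\in\CC^{m'\times m}\bigr\}.
\]
Then the ideal of $Y$ is generated by the ideals of $Y_1$ and $Y_2$.
If $Y_1$ and $Y_2$ have rational singularities, then so does $Y$.
\end{lem}

\begin{proof}
The ideals of $Y_1$ and $Y_2$ vanish on $Y$ by the stability assumptions.

For the converse, let $\lambda$ run over partitions with at most $\min(m,m')$ rows.
Let $\Sch_\lambda(Z)$ be the matrix, in fixed bases, of the map that $Z$ induces on Schur modules.
By Cauchy's formula \cite{procesi}, the entries of all the $\Sch_\lambda(Z)$ form a basis of $\CC[Z]$.
Let $E_\lambda$ be the space of row vectors over $\CC[y]$, and $E'_\lambda$ the space of column vectors over $\CC[z]$, of the sizes that multiply $\Sch_\lambda(Z)$ on the left and right.
Then $p\otimes q\mapsto p\,\Sch_\lambda(Z)\,q$ defines an isomorphism
\[
\bigoplus_\lambda E_\lambda\otimes_\CC E'_\lambda\cong\CC[y,z,Z].
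\]
Define linear maps on $E_\lambda$ and $E'_\lambda$ by
\[
\phi_\lambda(p)=p\,\Sch_\lambda(Z)\big|_{Y_1},\qquad
\psi_\lambda(q)=\Sch_\lambda(Z)\,q\big|_{Y_2}.
\]
Since $\Sch_\lambda$ is a functor, the substitution $Z=Z_1HZ_2$ sends $p\otimes q$ to $\phi_\lambda(p)\,\Sch_\lambda(H)\,\psi_\lambda(q)$.

Suppose that $f=\sum_\lambda f_\lambda$ vanishes on $Y$.
The entries of all the $\Sch_\lambda(H)$ are linearly independent, so $(\phi_\lambda\otimes\psi_\lambda)(f_\lambda)=0$ for every $\lambda$.
Hence
\[
f_\lambda\in(\ker\phi_\lambda)\otimes E'_\lambda+E_\lambda\otimes(\ker\psi_\lambda).
\]
If $p\in\ker\phi_\lambda$, then every entry of $p\,\Sch_\lambda(Z)$ lies in the ideal of $Y_1$.
So the first summand lies in the ideal generated by that of $Y_1$, and similarly the second lies in the ideal generated by that of $Y_2$.

Finally, let $\GL(m')\times\GL(m)$ act on $Y_1\times\CC^{m'\times m}\times Y_2$ by $(Z_1h^{-1},hHg^{-1},gZ_2)$, fixing $y$ and $z$.
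By (F1), applied twice, and reductivity, the invariants are generated by $y$, $z$ and the entries of $Z_1HZ_2$.
The ring of invariants is thus $\CC[Y]$, and (F3) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We use induction on the number of internal vertices, starting from Lemma~\ref{lem:tripod}.
If there are at least two, choose adjacent internal vertices $u$ and $v$.
Let $A$ and $B$ be the sets of leaves on the sides of $u$ and $v$, and let $m$ and $m'$ be their total dimensions.
Write $y$ for the entries of the blocks within $A$, write $z$ for those within $B$, and put $Z=\Sigma_{AB}$.

Form $\cT_1$ by replacing the whole side of $v$ with one leaf of dimension $m'$.
Form $\cT_2$ by replacing the whole side of $u$ with one leaf of dimension $m$.
Their path varieties $Y_1$ and $Y_2$ have coordinates $(y,Z)$ and $(z,Z)$.
Each internal vertex $w$ of the original tree is internal in exactly one of $\cT_1,\cT_2$.
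It has the same matrix $\Omega_w$ there, because $\Omega_w$ uses no block within a single branch.
By induction and Lemma~\ref{lem:glue}, it remains to check the stability assumptions, and to show that $Y$ is the path variety of the original tree.

Let $G$ be the $m\times d_u$ matrix of path products from the leaves of $A$ to $u$, and let $G'$ be the $d_v\times m'$ matrix of path products from $v$ to the leaves of $B$.
The pair $(y,G)$ depends only on the edges on the side of $u$, and $(z,G')$ only on those on the side of $v$.
The three path varieties are parametrised by
\[
(y,\,GW_1),\qquad (z,\,W_2G'),\qquad (y,\,z,\,GW_{uv}G'),
\]
where $W_1$, $W_2$ and $W_{uv}$ are arbitrary.
The stability assumptions follow.
Since $(GW_1)H(W_2G')=G(W_1HW_2)G'$, the variety $Y$ is contained in the third path variety.
Conversely, let $Z=GW_{uv}G'$.
Then $(y,Z)\in Y_1$ and $(z,Z)\in Y_2$, and $Z=ZHZ$ for a generalised inverse $H$ of $Z$.
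So $(y,z,Z)\in Y$.
\end{proof}

We return to a binary tree $\cT$ with all dimensions equal to $d=k-1$.
Draw $\cT$ in the plane, number the taxa in cyclic order, and order the $n$ indices accordingly.
Every branch then occupies a cyclic interval of indices.
Let $X$ be the skew-symmetric matrix with zero diagonal blocks and $X_{ab}=\Sigma_{ab}$ for $a<b$.
Let $\ell$ denote distance in $\cT$, counted in edges, and give each entry of $\Sigma_{ab}$ the weight $\ell(a,b)$.
Write $\ini_\cT$ for the operation of keeping the terms of greatest weight.

\begin{lem}
\label{lem:initial}
Every set $\alpha$ of $2k$ indices has a centre.
If $v$ is not a centre, then $\Pf_\alpha(\Omega_v)=0$.
If $v$ is a centre, then $\Pf_\alpha(\Omega_v)=\pm\ini_\cT\Pf_\alpha(X)$, and this polynomial contains the crossing monomial of $\alpha$.
\end{lem}

\begin{proof}
Start at any internal vertex, and step into a branch containing more than $k$ elements of $\alpha$ for as long as there is one.
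We never step back, since fewer than $k$ elements are left behind.
We never reach a leaf, since a taxon has only $k-1$ indices.
So the walk stops at a centre.

The terms of a Pfaffian correspond to the perfect matchings of $\alpha$.
If a branch at $v$ contains more than $k$ elements, every matching has a pair inside that branch, and $\Pf_\alpha(\Omega_v)=0$.

Let $v$ be a centre, and let $a(i)$ be the taxon of the index $i$.
The weight of a matching is at most $\sum_{i\in\alpha}\ell(a(i),v)$, with equality exactly when each of its pairs joins two different branches at $v$.
The crossing matching has this property, because a cyclic interval containing both $i_j$ and $i_{j+k}$ contains at least $k+1$ elements of $\alpha$.
Hence $\ini_\cT\Pf_\alpha(X)=\Pf_\alpha(X')$, where $X'$ is obtained from $X$ by setting the blocks within each branch to zero.

Label the branches $A,B,C$ so that $1\in A$ and the taxa occur in the order $A',B,C,A''$, where $A=A'\cup A''$ and $A''$ may be empty.
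Negating the rows and columns of $X'$ belonging to $B$ and $A''$ turns it into $-\Omega_v$.
This changes each Pfaffian by at most a sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:general} and Lemma~\ref{lem:initial}, the $f_\alpha$ generate the ideal $\mathfrak y\subseteq\CC[\Sigma]$ of $Y_\cT$.
By Lemma~\ref{lem:model}, they generate the reduced ideal of both models.
Grade $\CC[\Sigma]$ by $\mathbb{Z}^n$, giving the $(i,j)$ entry the degree $e_i+e_j$.
The $f_\alpha$ are non-zero, have total degree $k$, and have distinct multidegrees, so they generate minimally.
If $n<2k$, then $k=2$, $L=3$ and $Y_\cT=\cL=\CC^3$, and there is nothing more to prove.
Assume that $n\geq2k$.

Let $\mathfrak p\subseteq\CC[\Sigma]$ be generated by the $\Pf_\alpha(X)$.
By Lemma~\ref{lem:config}, this is the ideal of $\cL$.
By Lemma~\ref{lem:initial}, no crossing monomial involves a variable from a diagonal block, so the crossing monomials generate an ideal $\mathfrak m$ of $\CC[\Sigma]$.
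Adjoin the variables of the diagonal blocks to the Gr\"obner basis in (F4).
The new leading terms are coprime to all the others, so the result is again a Gr\"obner basis.
It follows that $\mathfrak p$ has initial ideal $\mathfrak m$.

Lemma~\ref{lem:initial} also shows that $\mathfrak y\subseteq\ini_\cT\mathfrak p$, and that the leading monomial of $f_\alpha$ is the crossing monomial of $\alpha$.
So the initial ideal of $\mathfrak y$ contains $\mathfrak m$.
Writing $h$ for the $\mathbb{Z}^n$-graded Hilbert function of the quotient by an ideal, we obtain
\[
h(\mathfrak m)\geq h(\mathfrak y)\geq h(\ini_\cT\mathfrak p)=h(\mathfrak p)=h(\mathfrak m).
\]
Equality holds throughout.
Therefore the $f_\alpha$ form a Gr\"obner basis, which completes (i).
Also $\mathfrak y=\ini_\cT\mathfrak p$, so $Y_\cT$ is a flat degeneration of $\cL$ \cite[Chapter 3]{hh}.

Removing the variables of the diagonal blocks only shrinks the simplex in (F4).
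So $\mathfrak m$ has the codimension and degree stated there, and substituting $n-2d=(L-2)(k-1)$ gives (ii).
The Stanley--Reisner ring of the join of a sphere and a simplex is Gorenstein, and this property passes from an initial ideal to the ideal itself \cite[Chapter 3]{hh}.
The rest of (iii) is contained in Theorem~\ref{thm:general}.
\end{proof}

\end{document}
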